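# Superefficiency and Adaptation on Besov Spheres under Pointwise Risk

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study estimation of a function at a point when the function lies on, or near, the boundary of a ball in $B^\alpha_{p,q}$ with $q<\infty$. Rate-optimal estimators cannot be superefficient inside the ball. We show that a single asymptotically minimax estimator is superefficient on the whole boundary. We then determine, up to constants, the cost of adapting to extra smoothness when the Besov norm is known to any given precision. For an exactly known norm, the usual logarithmic penalty disappears under a gap condition on the smoothness indices. The critical gap depends on whether $p$ is an even integer. For $p=\infty$ no gap is needed, and over an interval of indices $\log n$ is replaced by $\log\log n$.

*Key words and phrases:* Adaptive estimation, Besov spaces, cost of adaptation, norm estimation, pointwise risk, superefficiency, wavelets, white noise model.

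## 1. Introduction

Two negative results shape the theory of estimating a function at a point. Superefficiency at one function destroys rate optimality, and adaptation to unknown smoothness costs a logarithmic factor. See Lepski (1990), Efromovich and Low (1994) and Brown and Low (1996), and for exact constants Lepski and Spokoiny (1997) and Tsybakov (1998). Cai (2003) established both results for Besov balls under $\ell^r$ risk. Theorem 2 of that paper asserts that a rate-optimal estimator has a flat rate: it converges no faster than the minimax rate at any function in the ball.

The lower bound behind this assertion, Theorem 4 of Cai (2003), adds a small bump to the function, and so assumes that the function lies strictly inside the ball. This suggests two questions. What happens on the sphere that bounds the ball? And what is the cost of adaptation if the function is known to lie on that sphere, that is, if its Besov norm is known? One might expect the answers to be the usual ones. The sphere is uniformly dense in the ball and has the same minimax rate.

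Both answers are in fact different. For $q<\infty$ the flat rate property fails at every point of the sphere. One estimator attains the exact asymptotic minimax risk over the ball and is superefficient on the entire sphere. For $1<q<\infty$, no choice of equivalent norm restores the property.

Adaptation on the sphere has a phase transition. Suppose that the wavelet $B^\alpha_{p,q}$ norm is known and that the smoothness is either $\beta$ or $\gamma$, where $\alpha\le\beta<\gamma$. Adaptation is free if
$$(q-1)(\beta-\alpha)<\alpha+\tfrac12-\tfrac1p\qquad\text{and}\qquad \gamma-\alpha>\Gamma_p(\beta-\alpha),$$
where
$$\Gamma_p=\frac{2\alpha+1-1/p}{2\alpha+1-2/p}\ \text{ if $p$ is an even integer},\qquad \Gamma_p=\frac{2\alpha+1}{2\alpha+1-2/p}\ \text{ otherwise}.$$
If the first condition fails or the second is strictly reversed, the full logarithmic penalty is due. We also find the rate on the critical line, the rate when the norm is known only approximately, and a $\log\log n$ rate for a continuum of indices when $p=\infty$.

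The closest general theory is that of Cai and Low (2005), who characterized the cost of adaptation between convex classes by a between-class modulus of continuity. Free adaptation is known to occur under shape constraints (Low and Kang (2002)), and the special role of boundary points for confidence intervals is discussed by Cai, Low and Xia (2013). Spheres are not convex, and we show that the between-class modulus gives the wrong answer for them.

Our estimators use the fact that norm spent at coarse resolution levels is not available at fine ones. This is a quantitative form of the classical Kadec–Klee property. The cost of adaptation is then set by the amount of norm that can escape detection. The parity of $p$ enters here, as it does in the work on norm estimation of Lepski, Nemirovski and Spokoiny (1999), Han, Jiao and Mukherjee (2020) and Collier, Comminges and Tsybakov (2020).

Section 2 fixes notation and Section 3 treats superefficiency. Adaptation over finitely many classes is solved in Section 4, and intervals of indices are treated in Section 5. Section 6 states two results on $\ell^p$ norms, and Section 7 contains the proofs.

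## 2. Besov Norms and Wavelets

We observe
$$dY_n(t)=f(t)\,dt+\sigma\,dW(t),\qquad 0\le t\le1,\qquad \sigma=n^{-1/2}.$$
Fix $t_0\in(0,1)$ and $1\le r<\infty$. It is convenient to work with the $r$th root of the risk:
$$R_n(\hat T,f)=(E_f|\hat T-f(t_0)|^r)^{1/r},\quad R_n(\hat T,\mathcal F)=\sup_{f\in\mathcal F}R_n(\hat T,f),\quad R_n^*(\mathcal F)=\inf_{\hat T}R_n(\hat T,\mathcal F).$$
Throughout, $1\le p\le\infty$, $1\le q<\infty$, $\nu=\alpha-1/p>0$ and $s=\nu+1/2$. The positive constants $c$ and $C$ may change from line to line and do not depend on $n$ or $f$.

Let $K>\alpha$ be an integer and $\nabla_h^K$ the $K$th difference with step $h$. The usual norm of $B^\alpha_{p,q}$ is
$$\|f\|_{L^p}+\Big(\int_0^1\big(h^{-\alpha}\|\nabla_h^Kf\|_{L^p[0,1-Kh]}\big)^q\,\frac{dh}h\Big)^{1/q}.\tag{1}$$

Take a compactly supported $K$-regular orthonormal wavelet basis of $L^2[0,1]$ (Cohen, Daubechies and Vial (1993)). Let $\xi$ be the vector of scaling coefficients of $f$ at the primary level $j_0$, and let $\theta_j\in\mathbb R^{2^j}$ be the vector of wavelet coefficients at level $j\ge j_0$. Put $a_*(f)=\|\xi\|_p$ and $a_j(f)=2^{js}\|\theta_j\|_p$. For $\beta\ge\alpha$ the sequence norm is
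$$N_\beta(f)=a_*(f)+\Big(\sum_{j\ge j_0}\big(2^{j(\beta-\alpha)}a_j(f)\big)^q\Big)^{1/q}.\tag{2}$$
When $\beta<K$, it is equivalent to (1) with $\beta$ in place of $\alpha$; see Meyer (1992).

We need two properties of the basis.

**(W1)** At each point at most $C$ wavelets of level $j$ are nonzero, and $|\psi_{jk}|\le C2^{j/2}$.

**(W2)** There is an integer $l$ such that any $l$ consecutive, sufficiently high levels contain a wavelet with $|\psi_{jk}(t_0)|\ge c2^{j/2}$.

The first is standard. For the second, let $V_j=\sum_k\phi_{jk}(t_0)^2$. The sum $\sum_k\phi(x-k)=1$ has boundedly many nonzero terms, so $c2^j\le V_j\le C2^j$ for large $j$. Therefore $\sum_{i=j}^{j+l-1}\sum_k\psi_{ik}(t_0)^2=V_{j+l}-V_j\ge(c2^l-C)2^j$, and (W2) follows from (W1).

Using an auxiliary Brownian motion, $Y_n$ can be split into independent observations $Y'$ and $Y''$ whose sample sizes add up to $n$. Averaging an estimator over this randomization does not increase its risk.

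## 3. Superefficiency on the Sphere

Let $\|\cdot\|$ be any norm equivalent to (1), let $\mathcal B=\{f:\|f\|\le M\}$, and put
$$\rho(\beta)=\frac{\beta-1/p}{2\beta+1-2/p}.$$
Corollary 1 of Cai (2003) states that $R_n^*(\mathcal B)\asymp n^{-\rho(\alpha)}$. Call $\hat T_n$ *superefficient* at $f$ if $n^{\rho(\alpha)}R_n(\hat T_n,f)\to0$. By Theorem 4 of the same paper, an estimator with $R_n(\hat T_n,\mathcal B)=O(n^{-\rho(\alpha)})$ is not superefficient at any $f$ with $\|f\|<M$.

**Theorem 1.** *There is an estimator with $R_n(\hat T_n,\mathcal B)=(1+o(1))R_n^*(\mathcal B)$ that has the following properties.*

(i) *If $\|\cdot\|$ is the norm (1) or $N_\alpha$, then $\hat T_n$ is superefficient at every $f$ with $\|f\|=M$. Moreover, for all $\gamma>\alpha$ and $L>0$,*
$$\sup\{R_n(\hat T_n,f):\|f\|=M,\ N_\gamma(f)\le L\}=O\big((\log n/n)^{\rho(\gamma)}\big).\tag{3}$$

(ii) *If $q>1$, then, whatever the norm, $\hat T_n$ is superefficient on a residual subset of $\mathcal B$ in the uniform metric.*

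Thus, for $q<\infty$, the flat rate statement (8) of Cai (2003) holds exactly on the open ball. The adaptation results of that paper use only interior points and are unaffected. By (3), on the sphere the adaptive rates for all higher degrees of smoothness are available without any loss in the minimax constant over the ball.

## 4. Adaptation with a Known Norm

From now on we use the sequence norm. Fix $L>M>0$ and a sequence $\Delta_n\in[0,M]$. For $\beta\ge\alpha$ let
$$\mathcal F_\beta=\{f:\ M-\Delta_n\le N_\alpha(f)\le M,\ \ N_\beta(f)\le L\}.$$
The norm is known exactly when $\Delta_n=0$. When $\Delta_n=M$ only an upper bound is known, as in the classical problem.

### 4.1. The minimum cost

Define
$$(\chi,\zeta)=\begin{cases}(1-1/p,\ 1/p)&\text{if $p$ is an even integer},\\ (1,\ -1)&\text{for any other finite }p,\\ (1,\ 1)&\text{if }p=\infty,\end{cases}$$
and put $\ell_n=(\log n)^\zeta$. We use two increasing functions,
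$$u(\beta)=\frac{\beta-\alpha}{2\beta+1-2/p},\qquad v(\gamma)=\frac{\gamma-\alpha}{2\gamma+\chi}.$$
Direct calculation gives
$$\rho(\beta)=\rho(\alpha)+\frac{u(\beta)}{2\nu+1}.\tag{4}$$
Let
$$\delta_n(\gamma)=\max\Big\{\Delta_n^{1/q},\ \Big(\frac{\log n}n\Big)^{1/(2q)},\ \Big(\frac{\ell_n}n\Big)^{v(\gamma)}\Big\}.$$
The three terms correspond to three ways of making room for a bump without being detected. One can use the slack $\Delta_n$, shrink a coarse coefficient, or remove norm that is spread thinly over one fine level. The adaptive rate will be
$$\Psi_n(\beta,\gamma)=n^{-\rho(\beta)}+\min\Big\{\delta_n(\gamma),\Big(\frac{\log n}n\Big)^{u(\beta)}\Big\}^{\frac1{2\nu+1}}\Big(\frac{\log n}n\Big)^{\rho(\alpha)}.\tag{5}$$
By (4), it reduces to the classical rate $(\log n/n)^{\rho(\beta)}$ when $\Delta_n=M$.

**Theorem 2.** (Lower Bound) *Let $\alpha\le\beta<\gamma$. Then $R_n^*(\mathcal F_\beta)\ge cn^{-\rho(\beta)}$ for large $n$. If $R_n(\hat T_n,\mathcal F_\gamma)=O(n^{-\rho'})$ for some $\rho'>\rho(\beta)$, then*
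$$\liminf_{n\to\infty}\frac{R_n(\hat T_n,\mathcal F_\beta)}{\Psi_n(\beta,\gamma)}>0.$$

### 4.2. An estimator attaining the bound

Let $\tilde y_k$ and $y_{jk}$ be the empirical coefficients of a sample $Y''$ with noise level $\sigma''\in[\sigma,2\sigma]$. For $J\ge j_0$ put $\lambda_j=(4r(j-J)_+)^{1/2}$ and
$$\hat T^J=\sum_k\tilde y_k\phi_{j_0k}(t_0)+\sum_{j\ge j_0}\sum_k\operatorname{sgn}(y_{jk})\big(|y_{jk}|-\lambda_j\sigma''\big)_+\psi_{jk}(t_0).\tag{6}$$
Thresholds of this form go back to Delyon and Juditsky (1996). The information about the norm is used only to choose $J$.

Let $\mathcal A\subset[\alpha,\infty)$ be finite, and split the sample into equal halves. In Section 6 we construct from $Y'$ estimates $\hat a_j$ of $a_j(f)$, with error bounds $e_j$, for $j=*$ and for all levels with $2^j\le n$. Say that $\gamma\in\mathcal A$ is *accepted* if some $g\in\mathcal F_\gamma$ satisfies $|a_j(g)-\hat a_j|<e_j$ for all these $j$. Let $\hat\gamma$ be the largest accepted index, or $\min\mathcal A$ if there is none. The estimator is
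$$\hat T_n=\hat T^{J(\hat\gamma)},\qquad J(\gamma)=\Big\lceil\frac{\log_2n}{2\gamma+1-2/p}\Big\rceil.\tag{7}$$

**Theorem 3.** (Upper Bound) *Let $\mathcal A=\{\beta_1<\dots<\beta_m\}$. For large $n$ the estimator (7) satisfies*
$$R_n(\hat T_n,\mathcal F_{\beta_m})\le Cn^{-\rho(\beta_m)},\qquad R_n(\hat T_n,\mathcal F_{\beta_i})\le C\Psi_n(\beta_i,\beta_{i+1})\quad(i<m).$$
*The bound for $\beta_1$ holds on all of $\{N_\alpha\le M,\ N_{\beta_1}\le L\}$.*

By Theorem 2, all $m$ bounds are sharp simultaneously.

### 4.3. When the cost vanishes

The inequality $u(\beta)<1/(2q)$ is equivalent to $(q-1)(\beta-\alpha)<s$. Also, $v(\gamma)-u(\beta)$ has the sign of $\gamma-\alpha-\Gamma_p(\beta-\alpha)$. Substituting in (5) gives the following two results.

**Corollary 1.** *Let $\Delta_n=0$. Then $\Psi_n(\beta,\gamma)\asymp n^{-\rho(\beta)}(\log n)^\pi$. If $(q-1)(\beta-\alpha)\ge s$, then $\pi=\rho(\beta)$. Otherwise*
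$$\pi=\begin{cases}0&\text{if }\gamma-\alpha>\Gamma_p(\beta-\alpha),\\[2pt] (\nu+\zeta u(\beta))_+/(2\nu+1)&\text{if }\gamma-\alpha=\Gamma_p(\beta-\alpha),\\[2pt] \rho(\beta)&\text{if }\gamma-\alpha<\Gamma_p(\beta-\alpha).\end{cases}$$

For example, take $\alpha=1$, $q=2$, $\beta=1.5$ and $\gamma=1.7$. Adaptation is free for $p=2$, and it costs the full logarithm for every other $p$ sufficiently close to $2$.

**Corollary 2.** *Suppose that $(q-1)(\beta-\alpha)<s$ and $\gamma-\alpha>\Gamma_p(\beta-\alpha)$. An estimator that is rate-optimal over both $\mathcal F_\beta$ and $\mathcal F_\gamma$ exists if and only if*
$$\Delta_n=O\big(n^{-qu(\beta)}(\log n)^{-q\nu}\big).$$

For $\beta=\alpha$ the condition is $\Delta_n=O((\log n)^{-q\nu})$. The effect of the boundary therefore reaches into the ball to a depth that shrinks only logarithmically.

**Remark.** Let $p\ge2$, $\Delta_n=0$ and $(q-1)(\beta-\alpha)<s$. We show in Section 7 that, for every $\gamma>\beta$,
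$$\sup\{|f(t_0)-g(t_0)|:f\in\mathcal F_\beta,\ g\in\mathcal F_\gamma,\ \|f-g\|_{L^2}\le\sigma\log n\}=o(n^{-\rho(\beta)}).\tag{8}$$
For closed convex classes and $r=2$, such a bound on the between-class modulus would imply free adaptation (Cai and Low (2005), Theorem 3). Here the full penalty is due whenever $\gamma-\alpha<\Gamma_p(\beta-\alpha)$. This is why our lower bound uses mixtures rather than pairs of functions.

## 5. A Continuum of Smoothness Indices

Let $\Delta_n=0$. If $p<\infty$, then $\Gamma_p>1$. By Corollary 1, adaptation over an interval then costs the full logarithm at each interior index. If $p=\infty$, then $\Gamma_p=1$, and adaptation is free over every finite set of indices with $(q-1)(\beta-\alpha)<s$. Over an interval a small cost remains.

**Theorem 4.** *Let $p=\infty$, $\Delta_n=0$, $\alpha\le\beta_*<\beta^*$ and $(q-1)(\beta^*-\alpha)<s$. Then*
$$\inf_{\hat T}\ \sup_{\beta_*\le\beta\le\beta^*}\Big(\frac n{\log\log n}\Big)^{\rho(\beta)}R_n(\hat T,\mathcal F_\beta)\asymp1.$$

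For $q=1$ the interval may be arbitrarily long.

## 6. Estimating and Hiding an $\ell^p$ Norm

Let $y=\vartheta+z$ with $z\sim N(0,I_d)$. Put $\kappa=1/p-(1-\chi)/2$, so that $s+\kappa=\alpha+\chi/2$.

The rates for estimating $\|\vartheta\|_p$ come from the papers on norm estimation cited in Section 1 and from Cai and Low (2011), as do the methods of smoothing, Hermite expansion and moment matching used below. We need an upper bound with polynomially small error probability, and priors carried by exact spheres. We therefore prove the following versions.

**Proposition 1.** *Fix $\epsilon>0$. For large $n$ and every $d\le n$ there is a statistic $\hat D$ such that, for all $\vartheta$, $|\hat D-\|\vartheta\|_p|<e(d)$ with probability at least $1-n^{-r-1}$. Here*
$$e(d)=\begin{cases}Cd^\kappa\ell_n^{1/2}&\text{if }d\ge n^\epsilon\text{ or }p=\infty,\\ Cd^\kappa(\log n)^{1+p/2}&\text{otherwise}.\end{cases}$$

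To complete the definition of (7), apply this to each level of $Y'$ with $\epsilon=1/(4\max\mathcal A+2)$. After rescaling, this gives $\hat a_j$ and $e_j=\sqrt2\,\sigma2^{js}e(2^j)$. For $a_*$ use the plug-in estimate and $e_*=C\sigma(\log n)^{1/2}$. The event
$$G=\{|\hat a_j-a_j(f)|<e_j\text{ for }j=*\text{ and all }2^j\le n\}\tag{9}$$
has probability at least $1-n^{-r}$.

For sequences of probability measures, say that $Q$ is *dominated by $P$ with factor $B$* if $\sup_E\{Q(E)-BP(E)\}\to0$.

**Proposition 2.** *Fix $\eta>0$. There are $c>0$ and $\omega<1$ such that, for large $d$, there are priors $\Pi_0$ and $\Pi_1$ on spheres $\|\vartheta\|_p=D_0$ and $\|\vartheta\|_p=D_1$ with*
$$D_0\ge cd^\kappa(\log d)^{\zeta/2},\qquad D_1\le\omega D_0.$$
*Uniformly in $0<t\le1$, the law of $t\vartheta+z$ under $\Pi_1$ is dominated by its law under $\Pi_0$ with factor $d^\eta$. If $p$ is not an even integer, the factor can be taken to be $1$.*

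## 7. Proofs

We begin with the two propositions and three lemmas, and then prove the theorems in order. Throughout, $n$ is sufficiently large.

### 7.1. Preparatory results

**Proof of Proposition 1.** Write $D=\|\vartheta\|_p$. The error of $\|y\|_p$ is at most $d^{1/p}\|z\|_\infty$. This settles $p=\infty$, and also non-even $p$ when $d<n^\epsilon$.

For the other cases we use the following bound. Suppose that $Eg_i(z_i)=0$ and $|g_i(x)|\le w_i(1+|x|)^p$. Then, with probability at least $1-n^{-r-2}$,
$$\Big|\sum_ig_i(z_i)\Big|\le C\big\{\|w\|_2(\log n)^{1/2}+\|w\|_\infty(\log n)^{1+p/2}\big\}.\tag{10}$$
To see this, truncate at $|z_i|\le C(\log n)^{1/2}$. This moves the mean of the sum by at most $\|w\|_\infty$, and Bernstein's inequality applies.

*Case (i): $p$ even.* Let $\mathrm{He}_k$ be the monic Hermite polynomials, and put $S=\sum_i\mathrm{He}_p(y_i)$ and $\hat D=S_+^{1/p}$. Then
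$$S-D^p=\sum_{k=1}^p\binom pk\sum_i\vartheta_i^{p-k}\mathrm{He}_k(z_i).$$
By Hölder's inequality, the weights in the $k$th sum have $\ell^2$ norm at most $d^{(k/p-1/2)_+}D^{p-k}$. The exponent of $d$ is at most $k/(2p)$, with strict inequality when $k<p$. Let $e=(d\log n)^{1/(2p)}$ if $d\ge n^\epsilon$, and $e=d^{1/(2p)}(\log n)^{1+p/2}$ otherwise. Then (10) gives
$$|S-D^p|\le C\sum_{k=1}^pe^kD^{p-k}.$$
If $D\le e$, then $\hat D\le Ce$. If $D>e$, then $|\hat D-D|\le|S-D^p|/D^{p-1}\le Ce$.

*Case (ii): $p$ finite and not even, $d\ge n^\epsilon$.* Let $U$ have a Schwartz density whose Fourier transform $\hat k$ is supported in $[-1,1]$. Put $\eta=\min(1/p,1/2)/3$ and $h=(\eta\log d)^{-1/2}$. Let $k^*$ be the function with Fourier transform $\hat k(hx)e^{x^2/2}$. Integration by parts in the inversion formula gives
$$\int(1+|x|)^p|k^*(x)|\,dx\le Ch^{-C}e^{1/(2h^2)}\le Cd^\eta.$$
Hence $F=|\cdot|^p*k^*$ satisfies $EF(y_i)=E|\vartheta_i-hU|^p$ and $|F'(x)|\le Cd^\eta(1+|x|)^{p-1}$.

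Put $S=\sum_iF(y_i)$, $\hat D=S_+^{1/p}$ and $\bar D=(ES)^{1/p}$. By Minkowski's inequality, $|\bar D-D|\le Chd^{1/p}$. Apply (10) with $w_i=Cd^\eta(1+|\vartheta_i|)^{p-1}$, for which
$$\|w\|_2\le Cd^{\eta+(1/p-1/2)_+}(d^{1/p}+D)^{p-1}.$$
Since $(1/p-1/2)_+=1/p-3\eta$, we obtain $|S-\bar D^p|\le Cd^{1/p-\eta}(d^{1/p}+\bar D)^{p-1}$.

If $\bar D\ge d^{1/p}$, this gives $|\hat D-\bar D|\le Cd^{1/p-\eta}$. Otherwise $|\hat D-\bar D|\le|S-\bar D^p|^{1/p}\le Cd^{(1-\eta)/p}$. Both bounds are $o(hd^{1/p})$, and $h\asymp\ell_n^{1/2}$. ∎

**Proof of Proposition 2.** The Markov kernel $y\mapsto ty+(1-t^2)^{1/2}z'$, with $z'$ an independent copy of $z$, preserves domination. We may therefore take $t=1$. Let $Q_i$ be the law of $y$ under $\Pi_i$.

For $p=\infty$, let $\Pi_1$ be the point mass at zero. Let $\Pi_0$ put the value $D_0=(\frac12\log d)^{1/2}$ in one uniformly chosen coordinate. The chi-squared divergence of $Q_0$ from $Q_1$ is $(e^{D_0^2}-1)/d\to0$.

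For $p<\infty$ we choose below $h\le1$ and two laws $\mu_0,\mu_1$. They have densities and finite moments of all orders, and their $p$th absolute moments satisfy $\omega_0^p>\omega_1^p>0$. Let $X\sim\mu_i^{\otimes d}$ and $V=\|X\|_p^p/(d\omega_i^p)$. Take $\Pi_i$ to be the law of $hV^{-1/p}X$, so that $D_i=h\omega_id^{1/p}$.

Let $\bar Q_i$ be the law of $hX+z$. It is a product measure, and we denote its marginal density by $\bar q_i$. We have $EV=1$ and $\operatorname{Var}V\le C/d$. Conditioning on $X$ and using the Cauchy–Schwarz inequality,
$$\mathrm{TV}(Q_i,\bar Q_i)\le P(V<1/2)+ChE\big(\|X\|_2|V-1|\big)\le C(d^{-1}+h).\tag{11}$$

*Case (i): $p$ even.* We may assume that $\eta<1/(2p)$. Let $\mu_0$ and $\mu_1$ be the normalized positive and negative parts of the Legendre polynomial of degree $p$ on $[-1,1]$. They are symmetric, their moments of order less than $p$ agree, and $\omega_0>\omega_1$.

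By Jensen's inequality, $\bar q_0$ is at least $e^{-h^2/2}$ times the standard normal density. Expansion in Hermite polynomials gives
$$\int\frac{(\bar q_1-\bar q_0)^2}{\bar q_0}\le4e^{h^2/2}\sum_{k\ge p}\frac{h^{2k}}{k!}\le Ch^{2p}.$$
Take $h^{2p}=\eta\log d/(2Cd)$. The second moment of $d\bar Q_1/d\bar Q_0$ under $\bar Q_0$ is then at most $d^{\eta/2}$. By Markov's inequality, $\bar Q_1(E)\le d^\eta\bar Q_0(E)+d^{-\eta/2}$. The claim follows from (11), because $d^\eta(d^{-1}+h)\to0$.

*Case (ii): $p$ not even.* There is a real Schwartz function $w$ with $\hat w=0$ on $[-1,1]$ and $\int|x|^pw(x)\,dx>0$. Otherwise the tempered distribution $|x|^p$ would have a compactly supported Fourier transform and would be infinitely differentiable. Since $\int w=0$, we may scale $w$ so that $w_+$ and $w_-$ are probability densities. These define $\mu_0$ and $\mu_1$.

Take $h=(6\log d)^{-1/2}$. The Fourier transform of $\bar q_0-\bar q_1$ is $\hat w(hx)e^{-x^2/2}$, so $\|\bar q_0-\bar q_1\|_\infty\le Cd^{-3}$. Each density gives mass at most $Cd^{-2}$ to the complement of $[-d,d]$. Hence $\|\bar q_0-\bar q_1\|_1\le Cd^{-2}$ and $\mathrm{TV}(\bar Q_0,\bar Q_1)\le C/d$. Now apply (11). ∎

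**Lemma 1.** *Let $\mu\ge\nu$, $b>0$ and $\Lambda\ge1$. Suppose that $\|\theta_j\|_\infty\le b2^{-j(\mu+1/2)}$ for all $j>J$, and that $2^{J+\Lambda}\ge(nb^2)^{1/(2\mu+1)}$. Then*
$$R_n(\hat T^J,f)\le C\big\{\sigma2^{J/2}+b^{1/(2\mu+1)}(\Lambda/n)^{\mu/(2\mu+1)}\big\},$$
*where $C$ does not depend on $\mu$, $b$, $\Lambda$ or $J$.*

**Proof.** Theorem 7 of Cai (2003) states that soft thresholding of $\theta+\sigma z$ at $\lambda\sigma$ has $r$th moment error at most
$$\min(|\theta|,2\lambda\sigma)^r+(2\sigma)^rE|z|^rI(|z|>\lambda).$$
For standard normal $z$ the expectation is at most $Ce^{-\lambda^2/4}$. Minkowski's inequality and (W1) show that the series (6) converges and that
$$R_n(\hat T^J,f)\le C\sigma\sum_j2^{j/2}e^{-(j-J)_+}+C\sum_{j>J}2^{j/2}\min\{\|\theta_j\|_\infty,\ \sigma(j-J)^{1/2}\}.$$
The first term is at most $C\sigma2^{J/2}$. Define $x$ by $2^x=(nb^2/\Lambda)^{1/(2\mu+1)}$, so that $x\le J+\Lambda$. Splitting the second sum at $x$ bounds it by $C(\sigma\Lambda^{1/2}2^{x/2}+b2^{-x\mu})$, which is of the stated order. ∎

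The next lemma bounds the norm left for the fine levels.

**Lemma 2.** *Let $N_\alpha(f)\le M$ and $g\in\mathcal F_\gamma$. Suppose that $|a_j(f)-a_j(g)|\le\varepsilon_j$ for $j=*$ and for $j_0\le j\le I$. Then, with $C$ depending only on $q$, $M$ and $L$,*
$$\sum_{j>I}a_j(f)^q\le C\Big\{\Delta_n+\varepsilon_*+\sum_{j=j_0}^I2^{-j(q-1)(\gamma-\alpha)}\varepsilon_j+2^{-Iq(\gamma-\alpha)}\Big\}.$$

**Proof.** Let $A(f)=(\sum_{j\ge j_0}a_j(f)^q)^{1/q}$. Then
$$A(f)\le M-a_*(f)\le A(g)+\Delta_n+\varepsilon_*.$$
Since $A(f)\le M$, it follows that $A(f)^q\le A(g)^q+qM^{q-1}(\Delta_n+\varepsilon_*)$. For $j\le I$, convexity gives $a_j(g)^q-a_j(f)^q\le qa_j(g)^{q-1}\varepsilon_j$. Finally, $a_j(g)\le L2^{-j(\gamma-\alpha)}$ and $\sum_{j>I}a_j(g)^q\le L^q2^{-Iq(\gamma-\alpha)}$. ∎

Let $I(\gamma)$ be the largest integer $I$ with $2^I\le(n/\ell_n)^{1/(2\gamma+\chi)}$. Then $I(\gamma)\le J(\gamma)\le\log_2n$, and for $I=I(\gamma)$,
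$$\sigma\ell_n^{1/2}2^{I(\alpha+\chi/2)}\asymp2^{-I(\gamma-\alpha)}\asymp(\ell_n/n)^{v(\gamma)}.\tag{12}$$
Both adaptation lower bounds rest on the following lemma, which also holds along subsequences.

**Lemma 3.** *Fix $\gamma>\alpha$ and $\eta>0$. Let $\beta=\beta_n\in[\alpha,\gamma]$, and let $\lambda=\lambda_n\to\infty$ with $\lambda^2\le\log n$. Put*
$$b=\min\Big\{(\lambda\sigma)^{2u(\beta)},\ \max\big(\Delta_n^{1/q},(\lambda\sigma)^{1/q},(\ell_n/n)^{v(\gamma)}\big)\Big\},\qquad H_n=b^{1/(2\nu+1)}(\lambda\sigma)^{2\rho(\alpha)}.$$
*Let $B_n=n^\eta e^{2\lambda^2}$ if $p<\infty$ and $B_n=e^{2\lambda^2}$ if $p=\infty$. Suppose that $b/(\lambda\sigma)\to\infty$ and $B_n\{R_n(\hat T_n,\mathcal F_\gamma)/H_n\}^r\to0$. Then $R_n(\hat T_n,\mathcal F_\beta)\ge cH_n$ for large $n$.*

**Proof.** We construct a null prior on $\mathcal F_\gamma$ and an alternative prior on $\mathcal F_\beta$.

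Fix a level $j_1$ containing a wavelet that vanishes at $t_0$. Only that wavelet will be used at level $j_1$, with a positive coefficient. Fix $M_0\in(0,M)$ with
$$M-M_0+2^{j_1(\gamma-\alpha)}M_0<L.\tag{13}$$
All functions below have the same $\xi$, with $\|\xi\|_p=M-M_0$. Coefficients that are not mentioned are zero. Let $c_0\in(0,1)$ be a sufficiently small constant, and let $I=I(\gamma)$.

Since $b/(\lambda\sigma)\to\infty$, (W2) provides $j\notin\{j_1,I\}$ and $k$ such that
$$|\psi_{jk}(t_0)|\ge c2^{j/2},\qquad cc_0b\le a:=2^{js}\lambda\sigma\le c_0b.$$
The alternative contains the bump $\lambda\sigma\psi_{jk}$ and the null does not. The height $H'=\lambda\sigma|\psi_{jk}(t_0)|$ of the bump is of order $H_n$. Its contribution to $N_\beta$ is at most
$$2^{j(\beta-\alpha)}a=\{a(\lambda\sigma)^{-2u(\beta)}\}^{1/(1-2u(\beta))}\le c_0.$$
Put $x=(M_0^q-a^q)^{1/q}$. Then $0\le M_0-x\le a^q/M_0^{q-1}\le b^q$. At least one of the following cases applies.

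*Case (i): $b^q\le\Delta_n$.* Set $a_{j_1}=x$ under both priors. The norm $N_\alpha$ equals $M$ under the alternative and lies in $[M-\Delta_n,M]$ under the null.

*Case (ii): $b^q\le\lambda\sigma$.* Set $a_{j_1}=M_0$ under the null and $a_{j_1}=x$ under the alternative. Both norms equal $M$, and the two coefficients at level $j_1$ differ by at most $\lambda\sigma$.

*Case (iii): $b\le(\ell_n/n)^{v(\gamma)}$.* Choose $d=2^{I-1}$ wavelets of level $I$ that vanish at $t_0$, and take $\Pi_i$ and $D_i$ from Proposition 2. Put $A_i=2^{Is}\sigma D_i$. Then $A_1\le\omega A_0$, and $A_0\ge cb$ by (12). For small $c_0$ there is therefore $t\in(0,1]$ with
$$t^q(A_0^q-A_1^q)=a^q,\qquad tA_0\le Ca.$$
Give the chosen wavelets the coefficients $t\sigma\vartheta$, with $\vartheta\sim\Pi_0$ under the null and $\vartheta\sim\Pi_1$ under the alternative. Under both priors set $a_{j_1}^q=M_0^q-(tA_0)^q$. Then $N_\alpha=M$ almost surely under both. Level $I$ contributes at most $C2^{I(\gamma-\alpha)}a\le Cc_0$ to $N_\gamma$.

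In every case, (13) shows that for small $c_0$ the priors are carried by $\mathcal F_\gamma$ and $\mathcal F_\beta$. The value $f(t_0)$ is a constant $T_0$ under the null, and differs from $T_0$ by $H'$ under the alternative. Let $P_0$ and $P_1$ be the corresponding laws of the data.

If $|\mu_1-\mu_0|\le\lambda$, then $N(\mu_1,1)$ is dominated by $N(\mu_0,1)$ with factor $e^{\lambda^2}$. Indeed, under the first law the likelihood ratio exceeds $e^{\lambda^2}$ with probability at most $P(z>\lambda/2)$. Factors of domination multiply under finite products, as one sees by writing $Q$ as $\min(Q,BP)$ plus a measure of vanishing mass. Hence $P_1$ is dominated by $P_0$ with factor $B_n$.

For $E=\{|\hat T_n-T_0|\ge H'/2\}$, Markov's inequality now gives
$$P_1(E)\le B_n\{2R_n(\hat T_n,\mathcal F_\gamma)/H'\}^r+o(1)\to0.$$
Outside $E$, the error under the alternative exceeds $H'/2$. ∎

### 7.2. Proofs of the main results

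**Proof of Theorem 1.** Give $Y'$ the sample size $n/\log n$ and $Y''$ the remaining size $n''$. Let $i=\lceil(\log n)^{1/2}\rceil$, and let $\tilde f$ be the projection estimator from $Y'$ using the levels up to $i$. In the uniform norm its bias over $\mathcal B$ is $O(2^{-i\nu})$. Its stochastic error is $O(2^{i/2}\sigma\log n)$ with probability at least $1-n^{-r}$. So, for $\epsilon_n=C2^{-i\nu}$, the event $G'=\{\|\tilde f-f\|_\infty<\epsilon_n\}$ has probability at least $1-n^{-r}$.

Put $\tau_i(g)=\sup_{j>i}a_j(g)$ and, with $\sup\emptyset=0$,
$$\hat\tau=\sup\{\tau_i(g):g\in\mathcal B,\ \|g-\tilde f\|_\infty<\epsilon_n\}.$$
This is a lower semicontinuous function of $\tilde f$, hence measurable. Let $\bar\tau<1$ be a small constant and $\underline\tau=(\log n)^{-\nu-1}$. Define $\hat T_n$ from $Y''$ as follows.

(a) If $\hat\tau>\bar\tau$, use an estimator whose maximum risk over $\mathcal B$ is at most $(1+1/n)R^*_{n''}(\mathcal B)$.

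(b) If $\underline\tau<\hat\tau\le\bar\tau$, use $\hat T^J$ with $J=\lceil\log_2(n\hat\tau^2)/(2\nu+1)\rceil$. Here $J\ge i$.

(c) If $\hat\tau\le\underline\tau$, use $\hat T^i$.

*Minimaxity.* Condition on $Y'$. By Lemma 1 the conditional risk is always bounded by a constant, so the complement of $G'$ contributes $O(1/n)$. On $G'$ we have $\|\theta_j\|_\infty\le\hat\tau2^{-js}$ for $j>i$.

In case (b), Lemma 1 with $\Lambda=1$ bounds the risk by $C\hat\tau^{1/(2\nu+1)}n^{-\rho(\alpha)}$. This is at most $R_n^*(\mathcal B)$ if $\bar\tau$ is small. In case (c), Lemma 1 with $b=\underline\tau$ and $\Lambda=\log_2n$ gives the bound $o(n^{-\rho(\alpha)})$. For case (a), put $k=(n/n'')^{1/2}$, which tends to $1$. Scaling gives $R^*_{n''}(\mathcal B)=kR_n^*(\mathcal B/k)\le kR_n^*(\mathcal B)$.

Thus $\hat T_n$ is asymptotically minimax. The same bounds show that it is superefficient at $f$ whenever $\hat\tau\to0$ uniformly on $G'$.

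*Part (i).* Both norms have the form $P_0(f)+(\int P_h(f)^q\,d\mu(h))^{1/q}$, with seminorms satisfying $P_0(f)\le C\|f\|_\infty$ and $P_h(f)\le Ch^{-\alpha}\|f\|_\infty$. The measure $\mu$ is either $dh/h$ or counting measure on the points $2^{-j}$. Let $h_0=\epsilon_n^{1/(2\alpha)}$. Let $Q(f)$ and $U(f)$ be the $L^q(\mu)$ norms of $P_h(f)$ over $h\ge h_0$ and $h<h_0$, respectively.

Suppose that $\|f\|=M$, $g\in\mathcal B$ and $\|g-f\|_\infty<2\epsilon_n$. Then $P_0(g-f)+Q(g-f)\le C\epsilon_n^{1/2}$, and so
$$U(g)^q\le(M-P_0(g))^q-Q(g)^q\le(M-P_0(f))^q-Q(f)^q+C\epsilon_n^{1/2}=U(f)^q+C\epsilon_n^{1/2}.$$
It follows that $\|g-f\|\le C(U(f)+\epsilon_n^{1/(2q)})$. Therefore, on $G'$,
$$\hat\tau\le\tau_i(f)+C\big(U(f)+\epsilon_n^{1/(2q)}\big).$$
The right side tends to zero because $q<\infty$. This proves superefficiency.

Suppose in addition that $N_\gamma(f)\le L$, and fix $\alpha<\gamma'<\min(\gamma,K)$. Then $\tau_i(f)\le L2^{-i(\gamma-\alpha)}$, and equivalence of norms at smoothness $\gamma'$ gives $U(f)\le Ch_0^{\gamma'-\alpha}$. Hence $\hat\tau\le C2^{-ci}\le\underline\tau$ on $G'$, and case (c) applies. Lemma 1 with $\mu=\gamma-1/p$, $b=L$ and $\Lambda=C\log n$ gives (3).

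*Part (ii).* For $q>1$ the space is isomorphic to an $\ell^q$ sum of finite-dimensional spaces, and so is reflexive. Thus $\mathcal B$ is weakly compact, and hence closed in $C[0,1]$.

For each integer $m$, the closed sets $\{g\in\mathcal B:\tau_l(g)\le1/m\}$, $l\ge j_0$, increase to $\mathcal B$. By Baire's theorem, the union $O_m$ of their relative interiors is dense and open in $\mathcal B$. If $f\in O_m$, then $\hat\tau\le1/m$ on $G'$ for large $n$. So $\hat T_n$ is superefficient on $\bigcap_mO_m$. ∎

**Proof of Theorem 2.** For the first assertion, take $\xi$, $j_1$ and $M_0$ as in Lemma 3. By (W2), choose $j$ and $k$ with $|\psi_{jk}(t_0)|\ge c2^{j/2}$ and $cc_0\le2^{j(s+\beta-\alpha)}\sigma\le c_0$. Consider the two functions with bumps $\pm\sigma\psi_{jk}$ and with $a_{j_1}^q=M_0^q-(2^{js}\sigma)^q$. Both lie in $\mathcal F_\beta$. Their $L^2$ distance is $2\sigma$, and their values at $t_0$ differ by at least $cn^{-\rho(\beta)}$. Le Cam's two-point bound gives the assertion.

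For the second, take $0<\eta<\min\{1,r(\rho'-\rho(\beta))/3\}$ and $\lambda^2=\eta\log n$ in Lemma 3. Then $\Psi_n(\beta,\gamma)\asymp n^{-\rho(\beta)}+H_n$. For those $n$ with $H_n\le n^{-\rho(\beta)}$, the first assertion suffices. Along the remaining $n$,
$$\frac b{\lambda\sigma}=\Big(\frac{H_n}{\lambda\sigma}\Big)^{2\nu+1}\to\infty,\qquad B_n\Big\{\frac{R_n(\hat T_n,\mathcal F_\gamma)}{H_n}\Big\}^r\le Cn^{3\eta-r(\rho'-\rho(\beta))}\to0,$$
and Lemma 3 applies. ∎

**Proof of Theorem 3.** Let $\beta=\beta_i$ and $f\in\mathcal F_\beta$, and condition on $Y'$. As before, the complement of the event $G$ in (9) contributes $O(1/n)$.

On $G$ the function $f$ itself shows that $\beta$ is accepted, so $\gamma:=\hat\gamma\ge\beta$. This is the only use of the lower bound on $N_\alpha(f)$, and it is not needed when $i=1$. In particular, $\sigma2^{J(\gamma)/2}\le Cn^{-\rho(\beta)}$.

Apply Lemma 1 with $\mu=\beta-1/p$ and $b=L$. If $\gamma=\beta$, then $\Lambda$ can be taken constant, and the risk is at most $Cn^{-\rho(\beta)}$. If $\gamma>\beta$, then $\Lambda=C\log n$ gives the bound
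$$C(\log n/n)^{\rho(\beta)}.\tag{14}$$

When $\gamma>\beta$ there is a second bound. Since $\gamma$ is accepted, Lemma 2 applies with $\varepsilon_j=2e_j$ and $I=I(\gamma)$. Apart from logarithmic factors, the $j$th term of the sum in that lemma is of order $\sigma2^{jw}$, where
$$w=\alpha+\chi/2-(q-1)(\gamma-\alpha)=(\gamma+\chi/2)(1-2qv(\gamma)).\tag{15}$$
If $w\le0$, the sum is at most $\sigma(\log n)^C$. If $w>0$, the levels with $2^j<n^\epsilon$ are negligible, because $n^\epsilon/2^I$ is polynomially small. The sum is then at most $C\sigma\ell_n^{1/2}2^{Iw}$, which is of order $(\ell_n/n)^{qv(\gamma)}$ by (12). Since $\gamma\ge\beta_{i+1}$, in both cases
$$\sup_{j>I}a_j(f)\le b:=C\delta_n(\beta_{i+1})+n^{-1/(2q)}(\log n)^C.$$
As $I\le J(\gamma)$, Lemma 1 with $\mu=\nu$ and $\Lambda=C\log n$ bounds the risk by
$$Cn^{-\rho(\beta)}+Cb^{1/(2\nu+1)}(\log n/n)^{\rho(\alpha)}.\tag{16}$$

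If $u(\beta)\ge1/(2q)$, then (14) is already of order $\Psi_n(\beta,\beta_{i+1})$. If $u(\beta)<1/(2q)$, then by (4) the second term of $b$ contributes $o(n^{-\rho(\beta)})$ to (16). The smaller of (14) and (16) is then at most $C\Psi_n(\beta,\beta_{i+1})$. ∎

**Proof of Theorem 4.** Here $u=v$ and $\ell_n=\log n$.

*Upper bound.* Use (7), with $\mathcal A$ the grid in $[\beta_*,\beta^*]$ that starts at $\beta_*$ and has mesh $1/\log n$. Rounding $\beta$ down to the grid enlarges $\mathcal F_\beta$ and changes the target rate by a bounded factor. So we may assume that $\beta\in\mathcal A$. On $G$ we again have $\gamma=\hat\gamma\ge\beta$.

Suppose first that $J(\beta)-J(\gamma)\le\log_2\log n$. Lemma 1 with $\mu=\beta$, $b=L$ and $\Lambda=C\log\log n$ bounds the risk by $C(\log\log n/n)^{\rho(\beta)}$.

Suppose next that $J(\beta)-J(\gamma)>\log_2\log n$. The exponent (15) is bounded away from zero uniformly in $\gamma\le\beta^*$, and $e_j=C\sigma2^{js}(\log n)^{1/2}$ at every level. Lemma 2 and (12) therefore give
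$$\sup_{j>I(\gamma)}a_j(f)\le C(\log n/n)^{u(\gamma)},$$
uniformly in $\gamma$. By (4) and Lemma 1 with $\mu=\nu$, the risk is at most
$$C(\log n/n)^{\rho(\gamma)}\le C(\log n)^{1/2}\sigma2^{J(\gamma)/2}\le C\sigma2^{J(\beta)/2}\le Cn^{-\rho(\beta)}.$$

*Lower bound.* Suppose that the normalized maximum risk of some estimator tends to zero along a subsequence. Let $\gamma=\beta^*$ and $\lambda^2=\eta\log\log n$, where $0<\eta<\min\{1,ru(\gamma)/(4\nu+2)\}$. Define $\beta_n$ by
$$(\lambda^2/n)^{u(\beta_n)}=(\log n/n)^{u(\gamma)}.$$
Then $\beta_n<\gamma$ and $\beta_n\to\gamma$. In Lemma 3 we have $b=(\log n/n)^{u(\gamma)}$, so $b/(\lambda\sigma)\to\infty$. Also $B_n=(\log n)^{2\eta}$, and by (4),
$$H_n=(\lambda^2/n)^{\rho(\beta_n)}\ge(\log n)^{u(\gamma)/(2\nu+1)}n^{-\rho(\gamma)}.$$
Along the subsequence $R_n(\hat T_n,\mathcal F_\gamma)\le(\log\log n/n)^{\rho(\gamma)}$, so the hypothesis of Lemma 3 holds. The lemma gives $R_n(\hat T_n,\mathcal F_{\beta_n})\ge c(\log\log n/n)^{\rho(\beta_n)}$, a contradiction. ∎

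**Proof of (8).** Let $\varepsilon=\sigma\log n$. Since $p\ge2$, Lemma 2 applies with $\varepsilon_*=\varepsilon$, $\varepsilon_j=2^{js}\varepsilon$ and $I=J(\gamma)$. For $j>I$ it follows that
$$a_j(f)+a_j(g)\le b=n^{-\min\{u(\gamma),1/(2q)\}+o(1)}.$$
By (W1),
$$|f(t_0)-g(t_0)|\le C\varepsilon2^{I/2}+C\sum_{j>I}2^{j/2}\min(\varepsilon,b2^{-js})\le n^{-\rho(\gamma)+o(1)}+Cb^{1/(2\nu+1)}\varepsilon^{2\rho(\alpha)}.$$
Since $u(\beta)<\min\{u(\gamma),1/(2q)\}$, this is $o(n^{-\rho(\beta)})$ by (4). ∎
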